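# How Much Precision Does Q-learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Allen-Zhu, Bubeck and Jordan showed that Q-learning with UCB exploration has $\sqrt T$ regret while storing one Q value and one counter per table entry. Their analysis treats the Q values as exact real numbers. We ask how far the table can be compressed.

Suppose that each Q value takes one of $w$ values. We allow any number format and any randomized update that is monotone in the old value and the target. Let $n$ be the number of episodes per state-action pair. We prove that the best worst-case regret per episode is
$$n^{-1/2}+(nw)^{-1/4}+w^{-1},$$
up to a polynomial in the horizon and a factor $T^{o(1)}$. The middle term shows that $\sqrt T$ regret requires about $\log_2 n$ bits per value. This is twice the number needed to write the value down to statistical accuracy. With fewer bits, the optimal update is polynomially better than stochastic rounding of the original algorithm.

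## 1 Introduction

A main attraction of model-free reinforcement learning is its small memory. Consider an episodic Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, played for $K$ episodes and $T=KH$ steps. Jin et al. [6] proved that Q-learning with a Hoeffding bonus has regret $\tilde O(\sqrt{H^4SAT})$. Their algorithm keeps only a Q-table and visit counters.

This accounting counts real numbers, and there are two natural guesses for how many bits each one needs. After $n\approx K/(SA)$ visits, an entry is accurate only to about $n^{-1/2}$, so $\frac12\log_2 n$ bits can hold everything that has been learned. A single update, however, changes the entry by about $1/n$, and recording such a change takes $\log_2 n$ bits. One might expect randomized rounding, a different learning rate or a better number format to remove the second requirement.

**Can Q-learning keep its regret guarantee with a table that is only as precise as its estimates?**

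We show that it cannot, and we determine the exponent of the regret at every precision. The lower bound covers every update that is nondecreasing in the old Q value and in the target. This includes all learning rates in $[0,1]$, all count-based bonuses, and rounding to nearest, upward, downward or at random, in any format.

The results carry two messages.

1. Bits below the statistical noise level are necessary. Between $\frac13\log_2 n$ and $\log_2 n$ bits, every four bits removed double the leading term of the optimal regret.
2. Stochastic rounding uses those bits poorly. It is better to use them as the working memory of a sequential test whose schedule is read from the visit counter.

| Update | Values per entry | Regret per episode |
|---|---|---|
| UCB-Hoeffding [6] | unlimited | $\tilde O(n^{-1/2})$ |
| The same, stochastically rounded (Proposition 3) | $w$ | $\tilde\Omega(w^{-1/2})$ |
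| Nested tests (Theorem 2) | $w$ | at most $T^{o(1)}\big(n^{-1/2}+(nw)^{-1/4}+w^{-1}\big)$ |
| Any monotone update (Theorem 1) | $w$ | $\tilde\Omega\big(n^{-1/2}+(nw)^{-1/4}+w^{-1}\big)$ |

Table 1: Worst-case regret, with $n=\lfloor K/(SA)\rfloor$ and powers of $H$ omitted.

### 1.1 Related Work

**With exact arithmetic.** Zhang, Zhou and Ji [13] removed the excess horizon factor of [6] by variance reduction. Li et al. [9] proved a lower bound on the horizon dependence of synchronous Q-learning. Neither work limits precision. Our upper bound uses the error recursion of [6], the stage lengths of [13], and decreasing Q values as in delayed Q-learning [12].

**With limited memory.** Numerical precision has been studied in deep and continuous-time reinforcement learning [1, 14]. Work on bandits with little space [5, 10] limits the total memory of the learner. We know of no earlier tradeoff between regret and the precision of a Q-table.

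Classical finite-memory results concern time-invariant automata [4, 8]. For example, such an automaton with $w$ states estimates a Bernoulli mean with worst-case limiting error $\Omega(w^{-1/2})$ [8]. A visit counter makes the update time-varying, and Theorem 2 beats this rate.

The closest earlier work is on the *coin problem*, in which a time-varying automaton must distinguish biases $\pm n^{-c}$ from $n$ flips [2, 3]. Braverman, Garg and Zamir [3] showed that polynomially many states become necessary at $c=1/3$. The exponent $1/3$ in Lemma 4.1(a) is theirs, as is the idea behind Lemma C.1 of amplifying recursively without a stack.

Even in its sharp form, the single-coin bound gives regret $(nw)^{-1/3}$ per episode. This never exceeds $n^{-1/2}+w^{-1}$, so it cannot rule out $\frac12\log_2 n$ bits. Our main step is to show that a monotone update cannot share its work between different reward means. We do this with a weighted version of the potential argument that Paterson, Peres, Thorup, Winkler and Zwick [11] used to bound the overhang of a stack of blocks.

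## 2 Preliminary

We use the episodic model of [6], with random rewards as permitted there. Action $a$ in state $x$ at step $h$ gives a reward in $[0,1]$ with mean $r_h(x,a)$, and a next state drawn from $\mathbb P_h(\cdot|x,a)$. An adversary chooses the initial states $x_1^k$. With $V^\star,Q^\star$ the optimal value functions and $\pi_k$ the policy in episode $k$,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^\star(x_1^k)-V_1^{\pi_k}(x_1^k)\big].$$
Throughout, $A\ge2$, $w\ge2$, $n=\lfloor K/(SA)\rfloor\ge1$ and $\iota=\lceil\log_2(4T^3)\rceil$. The letters $c,C$ denote positive absolute constants.

A **$w$-level rule** consists of a format $G\subset\mathbb R$ with $|G|\le w$, an initial value $z_0\in G$, and maps $F_{h,t}:G\times\mathbb R\times[0,1]\to G$. All of these may depend on $S,A,H,K$. The rule is run as follows, where $V_h(x)=\min\{H,\max_aQ_h(x,a)\}$ and $V_{H+1}=0$.

> **Algorithm 1** Q-learning with a $w$-level rule
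>
> Set every $Q_h(x,a)$ to $z_0$ and every counter to $0$. At each step $h$ of each episode:
> 1. Play the first maximizer $a_h$ of $Q_h(x_h,\cdot)$, in a fixed order of the actions. Observe the reward $R$ and the state $x_{h+1}$.
> 2. Increment the counter of $(x_h,a_h,h)$, and call its new value $t$.
> 3. Draw $\omega$ uniformly from $[0,1]$, and set $Q_h(x_h,a_h)\leftarrow F_{h,t}\big(Q_h(x_h,a_h),\,R+V_{h+1}(x_{h+1}),\,\omega\big)$.

The rule is **monotone** if $F_{h,t}(z,y,\omega)$ is nondecreasing in $z$ and in $y$. The basic example is
$$F_{h,t}(z,y,\omega)=\mathrm{round}_\omega\big((1-\alpha_t)z+\alpha_t(y+b_t)\big),\qquad \alpha_t\in[0,1],\tag{2.1}$$
with any of the rounding modes named above. Monotone rules can also be nonlinear, for instance by clipping the temporal-difference error. The counters are exact and are not charged to the rule.

## 3 Main Results

**The limit for monotone updates.** Our main result is the following lower bound.

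**Theorem 1.** *For every monotone $w$-level rule, there are an MDP and a fixed sequence of initial states on which*
$$\mathbb E\,\mathrm{Regret}(K)\ge cK\Big(\frac1{\sqrt n}+\frac1{(nw\log(nw))^{1/4}}+\frac1w\Big).$$

The first term is statistical, and the last is the cost of representing a value. The middle term is the cost of updating it. The proof of the middle term also allows the format to change with the count, so count-dependent scales and offsets do not avoid it.

**Q-learning with nested tests.** One rule attains all three terms in every MDP.

**Theorem 2.** *There is a monotone $w$-level rule, whose format is a uniform grid, such that for every MDP and every choice of initial states,*
$$\mathbb E\,\mathrm{Regret}(K)\le e^{C\sqrt{\iota\log\iota}}\;H^2K\Big(\sqrt{\frac Hn}+\Big(\frac H{nw}\Big)^{1/4}+\frac1w\Big).$$

The prefactor is $T^{o(1)}$, and the first term is the $\sqrt{H^4SAT}$ of [6]. Theorems 1 and 2 match in the exponents of $S,A,K$ and $w$. We do not determine the exponent of $H$.

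**Stochastic rounding.** The direct implementation of [6] falls short of this rate.

**Proposition 3.** *Take (2.1) with $\alpha_t=\frac{H+1}{H+t}$, any bonuses $b_t$, and stochastic rounding to a uniform grid of spacing at least $H/w$. Its worst-case expected regret is at least $cK/\sqrt{w\log(n+1)}$.*

**Updates that are not monotone.** The analysis in [6] rests on confidence bounds that hold at all counts (their Lemma 4.3). Any rule with such bounds meets the same barrier.

**Theorem 4.** *Let $Z_t$ be the value of a last-step entry of any $w$-level rule after $t$ independent Bernoulli$(p)$ rewards. Let $\beta_0,\dots,\beta_n$ be numbers such that, for every $p\in[\frac14,\frac34]$, with probability at least $3/4$ we have $|Z_t-p|\le\beta_t$ for all $t\le n$. Then*
$$\frac1{n+1}\sum_{t=0}^n\beta_t\ge c\,(nw)^{-1/4}.$$

If both monotonicity and accuracy are given up, the barrier disappears for $H=1$. Theorem 1 therefore cannot follow from counting states alone.

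**Proposition 5.** *For $H=1$, there is a non-monotone rule with $w=O(\iota\sqrt n)$ and expected regret $O(\iota\sqrt{SAK})$.*

We do not know whether this extends to longer horizons, where the stored values also serve as targets.

### 3.1 From Regret to Word Length

By Theorem 1, a monotone rule with regret $\tilde O(\sqrt{\mathrm{poly}(H)SAT})$ needs
$$\log_2w\ge\log_2n-O(\log H+\log\iota)$$
bits per Q value. More generally, fix $S,A,H$ and allow $\zeta\log_2T$ bits. The optimal regret among monotone rules is then
$$T^{\max\{1/2,\ (3-\zeta)/4,\ 1-\zeta\}+o(1)}.$$
The exponent in Proposition 3 is $1-\zeta/2$, which is larger for every $0<\zeta<1$. At $\zeta=1/2$, the optimum is $T^{5/8+o(1)}$, while stochastic rounding incurs $\tilde\Omega(T^{3/4})$.

## 4 Proof for Monotone Updates

A greedy learner stops playing an action when its Q value falls below that of a competitor. The relevant statistic is therefore the lowest value that an entry takes. We show that low regret forces this minimum to be sensitive to the reward mean, and then bound its sensitivity.

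**Notation.** Feed one entry at step $H$ with independent Bernoulli$(p)$ rewards $Y_t$. Let $Z_0=z_0$, $Z_t=F_{H,t}(Z_{t-1},Y_t,\omega_t)$ and $M=\min_{0\le t\le n}Z_t$. Define
$$J=\int_{1/4}^{3/4}\max_\theta\Big|\frac{d}{dp}\Pr\nolimits_p(M\le\theta)\Big|\,dp.$$
The probabilities here are polynomials in $p$.

**Where the fourth power comes from.** Informally, resolving a difference $\Delta$ near one mean takes $\Delta^{-3}$ of the $nw$ pairs (count, value). There are $1/\Delta$ means to handle, and monotonicity prevents them from sharing pairs. Hence $nw\gtrsim\Delta^{-4}$. The minimum may be reached through many separate rare events, so the proof needs a weighted count of the pairs.

### 4.1 Proof Details

The first lemma supplies that count. Its proof is in Appendix B.

**Lemma 4.1.** *Fix $p\in[\frac14,\frac34]$. Start a list with the pairs $(0,0)$ and $(1,0)$. Append $N\ge1$ pairs $(u_j,I_j)$, each formed from two earlier pairs $(u',I')$ and $(u'',I'')$ by*
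$$u_j=(1-p)u'+pu'',\qquad I_j=(1-p)I'+pI''+(u'-u'').\tag{4.1}$$
*Let $L$ be the largest second coordinate in the list.*

*(a) $L\le CN^{1/3}$.*

*(b) Suppose each $j$ is assigned an earlier base pair $(\bar u_j,\bar I_j)$, with $\bar u_j\le\min\{u',u''\}$ and $\bar u_j$ nondecreasing in $j$. Then*
$$L^4\le C\log(N+1)\Big(L+\sum_j(I_j-\bar I_j)_+\Big).$$

**Lemma 4.2** (from sensitivity to regret). *For every rule, there is an instance with expected regret at least $K/(32(4J+1))$.*

*Proof.* Divide $[\frac14,\frac34]$ into $\lfloor4J\rfloor+1$ equal intervals, of length $\Delta\ge1/(2(4J+1))$. One of them, say $[p,p+\Delta]$, contributes at most $1/4$ to $J$. The distribution functions of $M$ at its two endpoints then differ by at most $1/4$ everywhere. Two independent copies of a random variable satisfy $X\ge X'$ with probability at least $1/2$. So, for independent minima at the two endpoints,
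$$\Pr(M_p\ge M_{p+\Delta})\ge\tfrac12-\tfrac14=\tfrac14.\tag{4.2}$$

Take an MDP in which the state never changes within an episode and all rewards before step $H$ are zero. At step $H$, the last action in the tie-breaking order gives Bernoulli$(p+\Delta)$ rewards, and the others give Bernoulli$(p)$ rewards. Start at least $An$ episodes in each state.

Fix a state. Sample each action's rewards and rounding variables in advance. This gives independent minima $M^1,\dots,M^A$, where action $A$ is optimal.

If action $A$ is played more than $n$ times, then it is played at some moment when its value is $M^A$. All other values are strictly smaller at that moment. Every $a<A$ with $M^a\ge M^A$ has therefore been played more than $n$ times. If action $A$ is played at most $n$ times, the others are played at least $(A-1)n$ times in total.

In both cases there are at least $n\cdot|\{a<A:M^a\ge M^A\}|$ suboptimal plays. By (4.2), the expected regret is at least $S(A-1)n\Delta/4\ge K\Delta/16$. □

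**Lemma 4.3** (bound on sensitivity). *Every monotone $w$-level rule has $J\le C(nw\log(nw))^{1/4}$.*

*Proof.* Averaging over $\omega_1,\dots,\omega_n$ cannot increase $J$, so we may fix these variables. Each $Z_t$ is then a nondecreasing function of the rewards.

Call an event decreasing if it is preserved by lowering rewards. For such an event $E$, put
$$u(E)=\Pr\nolimits_p(E),\qquad I(E)=-\frac d{dp}\Pr\nolimits_p(E)\ge0.$$
Intersections of decreasing events are decreasing, so inclusion–exclusion gives
$$I(E\cup E')\le I(E)+I(E').\tag{4.3}$$

Fix $p$ and $\theta$. Define $D_{-1}=\emptyset$ and
$$D_t=\Big\{\min_{s\le t}Z_s\le\theta\Big\},\qquad E_{t,v}=D_{t-1}\cup\{Z_t\le v\}.$$
Thus $D_t=E_{t,\theta}$. List the pairs $(u(E_{t,v}),I(E_{t,v}))$ for $t\in[n]$ and $v\in G$, in increasing order of $t$. There are $N\le nw$ of them. The events at time $0$ are deterministic and give the two starting pairs. Thresholds outside $G$ give no further events.

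We check the hypotheses of Lemma 4.1(b). By monotonicity, there are thresholds $v_1\le v_0$, possibly $-\infty$, such that when $Y_t=y$ we have $Z_t\le v$ exactly if $Z_{t-1}\le v_y$. Consequently, on $\{Y_t=y\}$ the event $E_{t,v}$ agrees with
$$E^y:=E_{t-1,\max\{v_y,\theta\}}.$$
Both $E^0$ and $E^1$ are independent of $Y_t$, so $u(E_{t,v})=(1-p)u(E^0)+pu(E^1)$. Differentiating gives (4.1). We take the pair of $D_{t-1}$ as the base. This event is contained in $E^0$ and $E^1$, and its probability is nondecreasing in $t$.

By (4.3), $I(E_{t,v})-I(D_{t-1})\le I(\{Z_t\le v\})$. Set $\Lambda=\log(nw+1)$ and
$$\Sigma(p)=\sum_{t=1}^n\sum_{v\in G}I(\{Z_t\le v\}).$$
Lemma 4.1(b) gives $L^4\le C\Lambda(L+\Sigma(p))$. Since $I(D_n)\le L$,
$$\Big|\frac d{dp}\Pr\nolimits_p(M\le\theta)\Big|\le C\Lambda^{1/3}+C\big(\Lambda\,\Sigma(p)\big)^{1/4}.$$
The right side does not depend on $\theta$. Each term of $\Sigma$ is minus the derivative of a probability, so $\int_{1/4}^{3/4}\Sigma(p)\,dp\le nw$. Jensen's inequality finishes the proof. □

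*Proof of Theorem 1.* We need two more bounds on $J$. If an event $E$ is determined by an observation with Fisher information $\mathcal I$, Cauchy–Schwarz gives
$$\Big|\frac d{dp}\Pr\nolimits_p(E)\Big|\le\sqrt{\mathcal I}.\tag{4.4}$$
The $n$ rewards have information $n/(p(1-p))$, so $J\le2\sqrt n$. Also, $\Pr_p(M\le\theta)$ is monotone in $p$ for each $\theta\in G$. Replacing the maximum in $J$ by a sum therefore gives $J\le w$. Combine these two bounds with Lemmas 4.2 and 4.3. □

# Appendix

## A Explanation for Stochastic Rounding

*Proof of Proposition 3.* Stochastic rounding with spacing $\eta$ maps $z$ to $\eta\lfloor z/\eta+\omega\rfloor$, clipped to the range of the format. Given $Z_{t-1}$, let $P_y$ be the law of $Z_t$ when $Y_t=y$. The two unrounded values differ by $\alpha_t$. Using a common $\omega$ shows that $\|P_1-P_0\|_1\le2\alpha_t/\eta$.

For $p\in[\frac14,\frac34]$, the Fisher information of this transition is
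$$\sum_z\frac{(P_1(z)-P_0(z))^2}{(1-p)P_0(z)+pP_1(z)}\le4\|P_1-P_0\|_1\le\frac{8\alpha_t}\eta.$$
We have $\sum_{t\le n}\alpha_t\le2H\log(n+1)$ and $\eta\ge H/w$. The whole path $(Z_t)_{t\le n}$ thus has information at most $16w\log(n+1)$. Apply (4.4) and Lemma 4.2. □

## B Proof of Lemma 4.1

Both claims are immediate if $L<128$, so assume $L\ge128$. Associate to each pair $(u,I)$ the line $x\mapsto I-ux$ on $\mathbb R$. Insert the lines in order, and let $U$ be the maximum of those inserted so far. All slopes lie in $[-1,0]$, and initially $U=0$ on $[0,\infty)$.

**Each insertion is local.** Let $\lambda$ be a new line with parents $\lambda',\lambda''$, and put $g=u'-u''$. Then
$$\lambda=(1-p)\lambda'+p\lambda''+g.$$
If $g\le0$, the insertion does not change $U$. Otherwise the parents cross at some $x^*$. Since $p,1-p\ge1/4$,
$$\lambda(x)\le\max\{\lambda'(x),\lambda''(x)\}+g\big(1-|x-x^*|/4\big).\tag{B.1}$$
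So $U$ rises by at most $g$, and only within an open interval of length $8$.

Let $d=\lfloor L/32\rfloor$ and $x_i=L/4+8i$ for $0\le i\le d$. These points lie in $[L/4,L/2]$, and an insertion raises $U$ at no more than one of them. If insertion $j$ raises $U(x_i)$ by $8\delta_j>0$, call it a *move* of size $\delta_j$. The move is *interior* if $0<i<d$.

At the end, $L/2\le U(x_i)\le L$ for every $i$. The moves at the two endpoints therefore have total size at most $L/4$, while
$$\sum_{j\text{ interior}}\delta_j\ge(d-1)\frac L{16}\ge\frac{L^2}{2^{10}}.\tag{B.2}$$

**A potential.** Put $s_i=(U(x_{i-1})-U(x_i))/8\in[0,1]$. For a differentiable convex function $\psi\ge0$ with $\psi(0)=0$, and a shift $\bar u\in[0,1]$, let
$$\Phi=\sum_{i=1}^d\psi(s_i-\bar u).$$
We start with $\bar u=0$, so that $\Phi=0$. Always $\Phi\ge0$.

An interior move $j$ at $x_i$ lowers $s_i$ by $\delta_j$ and raises $s_{i+1}$ by $\delta_j$. Afterwards the new line supports $U$ at $x_i$, so $s_i\ge u_j\ge s_{i+1}$. Write $a_j=u_j-\bar u$. By convexity, the move decreases $\Phi$ by at least
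$$\int_0^{\delta_j}\big[\psi'(a_j+r)-\psi'(a_j-r)\big]\,dr.\tag{B.3}$$

**Part (a).** Take $\psi(s)=s^2/2$ and keep $\bar u=0$. Then (B.3) equals $\delta_j^2$. Endpoint moves increase $\Phi$ by at most $L/4$ in total, so $\sum_{\text{interior}}\delta_j^2\le L/4$. By (B.2) and Cauchy–Schwarz, $L^4/2^{20}\le NL/4$.

**Part (b).** Let $\psi(0)=\psi'(0)=0$ and $\psi''(s)=1/(|s|+1/N)$. On $[-1,1]$ we have $|\psi'|\le\Lambda:=\log(N+1)$. Set $\bar u=\bar u_j$ just before insertion $j$.

The shifts have total variation at most $1$, so they increase $\Phi$ by at most $d\Lambda$. Endpoint moves increase it by at most $L\Lambda/4$. The total decrease from interior moves is therefore at most $L\Lambda$.

For a move, $\bar u_j\le u''$ gives $a_j\ge(1-p)g\ge g/4$. By (B.1), $\delta_j\le g/8\le a_j$. Hence (B.3) is at least $\delta_j^2/(2a_j+1/N)$. Cauchy–Schwarz and (B.2) give
$$\frac{L^4}{2^{20}}\le L\Lambda\sum_{j\text{ interior}}\Big(2a_j+\frac1N\Big)\le L\Lambda\Big(1+2\sum_{j\text{ interior}}a_j\Big).\tag{B.4}$$
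Finally, a line that raises $U(x_i)$ lies above the line of its base pair at $x_i$. This means $I_j-\bar I_j\ge x_ia_j\ge La_j/4$. Substituting into (B.4) proves (b). □

## C Proof for Q-learning with Nested Tests

Each entry will hold a coarse value in its high digits and the state of a test in its low digits. The test decides whether to lower the coarse value by one unit.

**Notation.** In this appendix, $\kappa$ denotes a factor at most $e^{C\sqrt{\iota\log\iota}}$, which may change from line to line.

### C.1 A Test with Few States

A *test* of length $\ell$ receives signs $\xi_1,\dots,\xi_\ell\in\{-1,+1\}$. At each time its state belongs to a totally ordered set, and its *width* is the largest size of these sets. It starts in a fixed state and ends in $-1$ or $+1$. Its transitions may depend on time, and they are nondecreasing in the state and in the sign.

**Lemma C.1.** *Let $B\ge2$ and $d\ge2\iota$ be powers of two, and let $j=\lceil\log_Bd\rceil$. There is a test of width at most $2Bj+1$ and length $\ell\le(16\iota)^j(d^2+d^3/B)$ with the following property. For any adapted sequence of signs, each of these two events has probability at most $(\ell+1)2^{-\iota}$:*

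- *all conditional means are at least $\iota/d$, and the output is $-1$;*
- *all conditional means are at most $-\iota/d$, and the output is $+1$.*

We call this the *$d$-test*.

*Proof.* Write $d=B_1\cdots B_j$, where the $B_i\in[2,B]$ are powers of two and $B_1=\min\{d,B\}$. The level-$i$ test runs a walk on $\{-B_i,\dots,B_i\}$, started at $0$ and absorbed at the ends. It outputs $-1$ exactly if the walk finishes at $-B_i$.

At level $1$, the walk follows $8\iota B_1^2$ input signs. At level $i>1$, the test performs $8\iota B_i^2$ sweeps. A sweep has one time slot for each interior position $v$. If the walk is at $v$ when that slot starts, we run the level-$(i-1)$ test and move the walk by its output. Otherwise we ignore the inputs in the slot.

The position $v$ is determined by the time, so it need not be stored while the inner test runs. During the slot, the state set consists of the positions other than $v$, with the inner test's states inserted in place of $v$. All transitions preserve this order. Level $i>1$ adds $2B_i$ to the width and multiplies the length by at most $16\iota B_i^3$. This gives the stated size bounds.

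Suppose first that the inputs are i.i.d. with mean $\iota/d$. At each level the walk has i.i.d. steps, and it takes at least one step per sweep until it is absorbed. From any position, its expected number of steps to absorption is at most $4B_i^2$. Indeed, for nonnegative drift, the squared distance from $-B_i$ grows by at least $1$ in expectation per step, and negative drift is symmetric. By Markov's inequality, applied $\iota$ times, a run ends unabsorbed with probability at most $2^{-\iota}$. There are at most $\ell$ runs over all levels.

If every run is absorbed and the output is $-1$, then the signs that were not ignored sum to $-d$. These signs are selected predictably and so form a random walk with drift $\iota/d$. It ever reaches $-d$ with probability at most
$$\Big(\frac{1-\iota/d}{1+\iota/d}\Big)^d\le2^{-\iota}.$$
This proves the first bound for i.i.d. inputs.

For adapted inputs, let $f_t(s)$ be the probability of output $-1$ from state $s$ at time $t$ under the i.i.d. law. It is nonincreasing in $s$. Hence
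$$f_t(s_t)\,\mathbb I[\text{the first $t$ conditional means are at least }\iota/d]$$
is a supermartingale, and the same bound follows. The second bound is proved in the same way. □

### C.2 The Update Rule

**Format.** Let $B_0=e^{\sqrt{\iota\log\iota}}$ and
$$\rho=\sqrt{H/n}+(H/(nw))^{1/4}+12\iota B_0/w.$$
If $\rho>1$, Theorem 2 follows from $\mathrm{Regret}(K)\le HK$. Otherwise set $m=\lfloor1/\rho\rfloor$ and $\epsilon=H/m$. Let $B$ be the largest power of two not exceeding $w/(6m\iota)$, so that $B\ge B_0$. Put $W=3B\iota$. An entry stores the number
$$Q=q+s\epsilon/W,\qquad q\in\{0,\epsilon,\dots,H\},\quad s\in\{0,\dots,W-1\}.$$
This is a uniform grid with $(m+1)W\le w$ points. Initially $(q,s)=(H,0)$.

**Running a test.** We use only $d$-tests with $d\le m$. Since $m\le T$, these have width at most $W$ and length at most $\kappa(d^2+d^3/B)$. The digit $s$ holds the rank of the test's state, and unused ranks are treated as the largest one. On receiving a target $y\in[0,H+1]$, the entry feeds the test the sign $\xi=+1$ exactly if
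$$2\omega-1\le\frac{y-q+\epsilon}{6H}+\frac\iota d.\tag{C.1}$$
The right side lies in $[-1,1]$, so it is the mean of $\xi$ given $y$. When the test ends, $s$ is reset to $0$. If the output is $-1$, then $q$ is replaced by $\max\{q-\epsilon,0\}$.

This rule is monotone. For fixed $q$, the update is nondecreasing in $s$ and $y$. Different values of $q$ keep their order during a test, and they cannot cross at its end because $q$ falls by at most one unit.

**Schedule.** Let $d_0$ be the least power of two that is at least $2\iota$, and put $\Delta_d=12H\iota/d$. A *pass of resolution $D$*, for a power of two $D\in[d_0,m]$, goes through $d=d_0,2d_0,\dots,D$ and runs the $d$-test $\lceil2\Delta_d/\epsilon\rceil$ times for each $d$. Its length is at most
$$\kappa m(D+D^2/B).\tag{C.2}$$
Divide the visits to each entry into stages of lengths $\ell_1=H$ and $\ell_{i+1}=\lfloor(1+1/H)\ell_i\rfloor$. In each stage, run the pass of largest resolution that fits, if there is one, and then leave the entry unchanged. The whole schedule is a function of the counter.

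### C.3 Proof of Theorem 2

A superscript $k$ refers to the start of episode $k$. Let $\bar V_h^k(x)=\max_aq_h^k(x,a)$, with $\bar V_{H+1}^k=0$. This is nonincreasing in $k$, and $\bar V_h^k\le V_h^k\le\bar V_h^k+\epsilon$. At a visit to $(x,a,h)$ in episode $k$, put
$$\nu=(r_h+\mathbb P_h\bar V_{h+1}^k)(x,a).$$
The conditional mean $\mu$ of the target lies in $[\nu,\nu+\epsilon]$, and $\nu$ is nonincreasing over the visits to the entry.

At most $T$ tests begin, and only those of length at most $K$ can finish. With probability at least $1-2T(K+1)2^{-\iota}\ge1-1/T$, no finished test suffers either event of Lemma C.1. Call this the good event.

**Lemma C.2.** *On the good event, $q_h^k\ge Q_h^\star$ for all $h,k$. Moreover, consider a completed stage of length $\ell$, and let $\nu_0$ be the value of $\nu$ at its first visit. At its end,*
$$q\le\nu_0+\gamma(\ell),\qquad \gamma(\ell):=\kappa H\Big(\frac1m+\frac m\ell+\frac m{\sqrt{w\ell}}\Big).$$

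*Proof.* We prove the first claim by induction over updates. While it holds, every target has mean $\mu\ge Q_h^\star(x,a)$. A decrement requires some sign in the test to have conditional mean below $\iota/d$. By (C.1), at that visit $q-\epsilon>\mu\ge Q_h^\star(x,a)$. The claim is therefore preserved.

For the second claim, note that $\Delta_d\ge2\epsilon$ because $d\le m$. Suppose a $d$-test in the stage starts with $q\ge\nu_0+2\Delta_d$. Then $\mu-q+\epsilon\le-\Delta_d$ throughout the test. All its signs have conditional mean at most $-\iota/d$, so $q$ is decremented.

The $d$-tests in a pass thus improve the bound $q\le\nu_0+4\Delta_d$ to $q\le\nu_0+2\Delta_d$. The first bound holds for $d=d_0$ because $\Delta_{d_0}\ge H$. So the pass ends with $q\le\nu_0+2\Delta_D$. If no pass is run, this holds trivially with $D=d_0/2$.

By maximality, either $2D>m$ or the pass of resolution $2D$ does not fit. By (C.2),
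$$1/D\le\kappa\big(1/m+m/\ell+\sqrt{m/(B\ell)}\big).$$
The claim follows from $B\ge w/(12m\iota)$. □

*Proof of Theorem 2.* Work first on the good event, and fix an entry. Its first two stages contain at most $3H$ visits. Since $\ell_{i+1}-\ell_i\ge\ell_i/(2H)$, the $t$-th visit, if it lies in stage $i\ge3$, has $t\le2H\ell_{i+1}\le8H\ell_{i-1}$.

At such a visit, apply Lemma C.2 to stage $i-1$. Because $\nu$ is nonincreasing, $q$ is at most $\gamma(t/(8H))$ plus the average of $\nu$ over stage $i-2$. Also $\ell_i/\ell_{i-2}\le(1+1/H)^2$ and $\nu\ge Q_h^\star$. Summing over the visits to the entry gives
$$\sum(q-Q_h^\star)\le3H^2+(1+1/H)^2\sum(\nu-Q_h^\star)+\sum_t\gamma(t/(8H)).\tag{C.3}$$

The counts at step $h$ add up to $K$, and $SA\le K/n$. Summed over $(x,a)$, the first and last terms on the right of (C.3) are therefore at most
$$\kappa HK\Big(\frac1m+m\Big(\frac Hn+\sqrt{\frac H{nw}}\Big)\Big)\le\kappa HK\rho.$$

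Define
$$X_h=\mathbb E\sum_k(\bar V_h^k-V_h^\star)(x_h^k),\qquad R_h=\mathbb E\sum_k\big[V_h^\star(x_h^k)-Q_h^\star(x_h^k,a_h^k)\big].$$
Then $R_h\ge0$ and $\mathbb E\,\mathrm{Regret}(K)=\sum_hR_h$. The greedy action also maximizes $q$, so the left side of (C.3), summed over $(x,a)$, has expectation $X_h+R_h$. The sum of $\nu-Q_h^\star$ has expectation $X_{h+1}$. Both sums are bounded by $T$ in absolute value, so failure of the good event costs only a constant. Hence
$$X_h+R_h\le(1+1/H)^2X_{h+1}+\kappa HK\rho.$$
We have $X_{H+1}=0$, and $X_1\ge-1$ by the first claim of Lemma C.2. Multiplying by $(1+1/H)^{2(h-1)}$ and summing over $h$ gives $\sum_hR_h\le\kappa H^2K\rho$. □

## D Proofs for Updates That Are Not Monotone

*Proof of Theorem 4.* Let $\bar\beta$ be the average of the $\beta_t$. It is positive because $\beta_0\ge1/4$. We may assume $\Delta:=3\bar\beta\le1/4$. Choose $t^*$ with $\beta_{t^*}\le\bar\beta$.

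Call a pair $(t,z)\in\{0,\dots,n\}\times G$ *near $p$* if $|z-p|\le\Delta+\beta_t$. For $p$ uniform in $[\frac14,\frac12]$, the expected number of such pairs is at most
$$8w\sum_t(\Delta+\beta_t)=32(n+1)w\bar\beta.$$
Fix a value $p_0$ for which their number $N$ is at most this.

Let $E$ be the event that $(t,Z_t)$ is near $p_0$ for all $t\le t^*$, and that $Z_{t^*}\le p_0+\bar\beta$. By hypothesis, $\Pr_{p_0}(E)\ge3/4$ and $\Pr_{p_0+\Delta}(E)\le1/4$.

Now fix the variables $\omega_t$. For each near pair with $t\le t^*$, let $u$ be the probability of completing $E$ from that pair, and let $I=-du/dp$. Pairs that are not near have $(u,I)=(0,0)$, and pairs at time $t^*$ have $(0,0)$ or $(1,0)$. Listed in decreasing order of $t$, the remaining pairs satisfy (4.1). Lemma 4.1(a), averaged over the $\omega_t$, gives
$$-\frac d{dp}\Pr\nolimits_p(E)\le CN^{1/3}\qquad\text{for }p\in[\tfrac14,\tfrac34].$$
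Integrating over $[p_0,p_0+\Delta]$ yields $1/2\le C\bar\beta(nw\bar\beta)^{1/3}$, which is the claim. □

*Proof of Proposition 5.* We find the digits of the mean from least to most significant, as in Kitaev's phase estimation [7]. Turn each reward $y$ into a Bernoulli$(y/2)$ bit, whose mean is $\mu=r_1(x,a)/2\in[0,\frac12]$. Put $\ell=128\iota$.

Each entry runs phases $i=0,\dots,i^*$, where $\sqrt n\le2^{i^*}<2\sqrt n$. Phase $i$ has rounds $j=i,i-1,\dots,0$. Round $j$ reads $\ell4^j$ bits and stores their sum modulo $\ell2^j$. This determines their average modulo $2^{-j}$. By Hoeffding's inequality, with probability at least $1-1/T$ every such average is within $2^{-j}/16$ of $\mu$. We work on this event.

After round $i$, round the stored residue to a multiple $e$ of $2^{-i}/8$. Then $e$ is within $2^{-i}/8$ of $\mu$ modulo $2^{-i}$. After round $j<i$, replace $e$ by whichever of $e$ and $e+2^{-j-1}$ is closer to the new average modulo $2^{-j}$. The correct candidate is at distance at most $2^{-j}/8$, and the other is at distance at least $3\cdot2^{-j}/8$. So $e$ is now within $2^{-i}/8$ of $\mu$ modulo $2^{-j}$.

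During round $j$, the sum has $\ell2^j$ possible values and $e$ has $O(2^{i-j})$. The phase therefore needs $O(\iota2^i)$ working states. Encode these as numbers greater than $2$, and take $z_0=2$.

At the end of the phase, represent $e$ in $[-\frac14,\frac34)$ and store $2e+2^{-i}/4$. This number is below $2$ and lies in $[r_1(x,a),\,r_1(x,a)+2^{-i}]$. After the last phase, keep it forever. The format has $O(\iota\sqrt n)$ elements.

An action in the middle of a phase is played at its state until the phase ends. If an action is selected after finishing phase $i$, its gap is therefore at most $2^{-i}$. Phase $i$ takes $O(\iota4^i)$ visits and so costs $O(\iota2^i)$ regret. The expected total is
$$O\big(SA\iota2^{i^*}+K2^{-i^*}\big)=O(\iota\sqrt{SAK}).\qquad\square$$
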